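# EFFICIENT ESTIMATION OF REGRESSION SLOPES UNDER ASYMMETRIC ERRORS WITH REGULARLY VARYING SINGULARITIES AT UNKNOWN POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study linear regression in fixed dimension, with i.i.d. errors that are independent of the covariates and have a fixed unknown distribution $F$. We construct one slope estimator that attains the rate offered by every regularly varying singularity of $F$, without logarithmic loss. Neither symmetry, nor the position of the singularity, nor any condition on the rest of $F$ is needed. Confidence sets valid for all $F$ and all sample sizes shrink at the same rate. For square-integrable covariates and densities smooth between finitely many singularities, knowing $F$ cannot improve this rate. If the optimal rate is polynomially faster than $n^{1/2}$ and a second-order condition holds, a further procedure attains the exact local minimax bound. When one singularity dominates, this is the bound for a density known up to translation. The underlying Pitman distribution cannot be estimated consistently if the second-order condition is dropped.

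*Key words and phrases:* Adaptive, asymmetric errors, distribution-free, Pitman estimator, ratewise efficient, regular variation.

## 1. Introduction

Let $(Y_1,Z_1),\ldots,(Y_n,Z_n)$ be independent and identically distributed, with

$$Y_i=Z_i^{\rm T}\beta_0+U_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where $U_i$ is independent of $Z_i\in\mathbb R^d$ and has unknown distribution $F$. The errors are not centred, so any intercept is part of $F$. Both $d$ and $F$ stay fixed as $n\to\infty$.

When the Fisher information is finite, ignorance of $F$ costs nothing asymptotically (Stone (1975), Bickel (1982)). A pole, jump, zero or cusp in the density can make rates faster than $n^{1/2}$ possible. Ibragimov and Has'minskii (1981) give the location theory for known $F$, in which efficiency is achieved by estimators of the type introduced by Pitman (1939).

Lai and Lee (2008) ask what replaces the Cramér-Rao bound in such problems, and whether the best rates can be reached with $F$ unspecified. For symmetric densities that are singular at the centre, their adaptive $L_p$ estimator is optimal up to a slowly varying factor. They leave the asymmetric case open, and point out that the target should then be the fastest rate offered by any point of the density. The difficulty is that an $L_p$ fit chooses its own centre. For exponential errors, every root of $\mathbb E[\operatorname{sgn}(U-c)|U-c|^{p-1}]=0$ lies where the density is smooth. The rates supplied by their theory are then at most $n^{1/2}$, although the jump at the origin permits the rate $n$.

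Later work has mostly kept the symmetry. Kao, Xu and Zhang (2024) choose a large $p$ adaptively. Compton and Valiant (2025) attain the two-point bound for location, up to logarithmic factors, over mixtures of symmetric log-concave densities with a common centre. They also show that this is impossible over all symmetric unimodal densities. Compton and Schramm (2026) extend the positive result to regression. Wang and Gao (2026) remove the logarithms for location under symmetric unimodal densities with monotone hazard rate. These guarantees hold in finite samples, whereas our rates are asymptotic for each $F$. Asymmetry has been treated for a singularity at a support boundary (Smith (1994), Jirak, Meister and Reiß (2014)), and efficiency for parametric errors (Hirano and Porter (2003), Chernozhukov and Hong (2004)).

Here the errors may be asymmetric, and the number, positions, types and exponents of the singularities are unknown. Section 2 attaches a rate to each singular point and gives a lower bound. Section 3 constructs one estimator that attains all these rates. It thus meets the target set by Lai and Lee, including the rate $(n\log n)^{1/2}$ at a linear zero, which no $L_p$ estimator reaches. Section 4 passes from rates to exact efficiency. Section 5 concludes, and proofs are in the Appendix.

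## 2. Singular Points and Their Rates

For $\alpha>-1$, a *profile* of exponent $\alpha$ is a nonconstant function

$$g(x)=c_0+c_1\operatorname{sgn}(x)|x|^\alpha+c_2\frac{|x|^\alpha-1}{\alpha}, \tag{2.1}$$

where the fraction means $\log|x|$ if $\alpha=0$. We call $a$ a *singular point* of $F$ if, for some profile $g$,

$$F(a+rx)-F(a)=\ell(r)x+m(r)\Big\{\int_0^xg+o(1)\Big\}\quad\text{as }r\downarrow0, \tag{2.2}$$

locally uniformly in $x$. Here $m$ is positive, continuous on $(0,1]$ and regularly varying at 0 with index $1+\alpha$, and one of the following holds.

(P) $\ell\equiv0$, and $g(x)=c_\pm|x|^\alpha$ for $\pm x>0$.

(G) $\ell$ is positive, continuous and regularly varying with index 1, and $m=o(\ell)$.

Type (P) covers jumps, and poles and zeros of the form $c_\pm|u-a|^\alpha\mathcal L(|u-a|)$ with $\mathcal L$ slowly varying. Type (G) covers cusps of either sign and logarithmic poles. Condition (2.2) does not require a density.

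Put $M=\ell+m$ and $\kappa=m^2/M$. Then $\kappa$ is regularly varying with index $\zeta=1+\alpha$ under (P), and $\zeta=1+2\alpha$ under (G). Take $\rho_n\to0$ with $n\kappa(\rho_n)=1$, and define

$$\delta_n(a)=\Big\{n\int_{\rho_n}^1\kappa(r)r^{-3}\,dr\Big\}^{-1/2}. \tag{2.3}$$

If $\zeta<2$ then $\delta_n(a)\asymp\rho_n$. Pure powers give $n^{-1/\zeta}$, $(n\log n)^{-1/2}$ and $n^{-1/2}$ for $\zeta<2$, $\zeta=2$ and $\zeta>2$ respectively, which are the rates in Theorem 1 of Lai and Lee (2008). A logarithmic pole gives $n^{-1}\log n$.

We use the following conditions.

(A0) The law of $Z_1$ is not concentrated on an affine hyperplane.

(A1) $F$ has a density $f$, and $s=\sqrt f$ is locally absolutely continuous outside a finite set $\mathcal A$ of singular points. The derivative $s'$ is square-integrable outside each neighbourhood of $\mathcal A$. At each $a\in\mathcal A$, with its own $\kappa$,
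$$\int_{r<|u-a|<2r}s'(u)^2\,du=O\{\kappa(r)/r^2\}.$$

**Theorem 1.** *Assume* (A1) *and $\mathbb E\|Z_1\|^2<\infty$. Let $\delta_n=\min_{a\in\mathcal A}\delta_n(a)$, or $\delta_n=n^{-1/2}$ if $\mathcal A$ is empty. For any unit vector $u$ and any estimators $T_n$, which may depend on $f$,*
$$\liminf_{n\to\infty}\ \max_{\beta\in\{\beta_0,\,\beta_0+\delta_nu\}}\mathbb P_\beta(\|T_n-\beta\|\ge\delta_n/2)>0 .$$

The next lemma shows how wide (A1) is. Its hypothesis of definability holds for every function given piecewise by finitely many arithmetic operations, powers, exponentials and logarithms (Wilkie (1996)).

**Lemma 1.** *Condition* (A1) *holds if $f$ is definable in an o-minimal expansion of the real field and $\int f^{1+c}<\infty$ for some $c>0$.*

## 3. A Ratewise Efficient Procedure

At the true slope, the residuals are assigned to the covariates in uniformly random order. Scores may therefore be chosen after inspecting the unordered residuals, as in adaptive rank tests (Hájek (1962)). We choose them by following the largest local contrast from coarse to fine scales, a device used for locating singularities by Mallat and Hwang (1992). Each step examines a bounded number of candidates, and this is what avoids a logarithmic penalty.

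### 3.1. Algorithm (A): tracking a singularity

Given a list of residuals, let $N(J)$ count those in the interval $J$. Write $N_-=N(x-r,x]$ and $N_+=N(x,x+r]$, and put

$$S(x,r)=\sqrt{N_-}-\sqrt{N_+},\qquad w(x,r)=\frac{N_--N_+}{r(N_-+N_+)},\qquad \varphi_{x,r}(u)=\Big(1-\frac{|u-x|}r\Big)_+ .$$

A *scale* is a number $2^{-j}$ with $j=0,1,\ldots$. The inputs are a scale $r_0$, a point $x_0\in r_0\mathbb Z$, and positive integers $A$ and $k$. Start with $l=0$.

*Step 1.* If $|S(x_l,r_l)|<2^k$ or $l=n$, go to Step 3. Otherwise accept $(x_l,r_l)$.

*Step 2.* Put $r_{l+1}=r_l/2$. Let $x_{l+1}$ be the leftmost maximizer of $|S(\cdot,r_{l+1})|$ among the points of $r_{l+1}\mathbb Z$ within $3Ar_{l+1}$ of $x_l$. Increase $l$ and return to Step 1.

*Step 3.* Return $\psi^{(1)}=\varphi_{x,r}$ for the last accepted pair, and $\psi^{(2)}=\sum w(x,r)\varphi_{x,r}$, summed over all accepted pairs. Both are zero if no pair was accepted.

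### 3.2. Algorithm (B): estimator and confidence set

For a set $\mathcal I$ of observations, with covariate mean $\bar Z$ and scores $y_i$, let

$$W(\mathcal I;y)=\frac{(|\mathcal I|-1)\,\|\sum_{\mathcal I}(Z_i-\bar Z)y_i\|^2}{\sum_{\mathcal I}\|Z_i-\bar Z\|^2\ \sum_{\mathcal I}y_i^2},\qquad 0/0=0.$$

Fix positive weights $\pi_\iota$, with sum $1/3$, on the countable set of tuples $\iota=(B,A,x_0,r_0)$, $B\in\mathbb N$. Split the sample into halves, and let $\mathcal I_1^B$ and $\mathcal I_2^B$ be their members with $\|Z_i\|\le B$. Put $R_i(b)=Y_i-Z_i^{\rm T}b$. Denote by $\psi^{(1)}_{\iota kb}$ and $\psi^{(2)}_{\iota kb}$ the outputs of Algorithm (A) for the list $\{R_i(b):i\in\mathcal I_1^B\}$.

*Step 1.* Using the Wilcoxon scores $y_i(b)=\sum_{l\in\mathcal I_1^B}\operatorname{sgn}\{R_i(b)-R_l(b)\}$, form
$$Q_1(b)=\sum_\iota\pi_\iota\Big[W(\mathcal I_1^B;y(b))+\sum_{k\ge1}\frac{W(\mathcal I_1^B;\psi^{(1)}_{\iota kb}(R(b)))}{k(k+1)}\Big].$$
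Choose $\tilde\beta$ from the first half so that $Q_1(\tilde\beta)\le\inf Q_1+1$.

*Step 2.* Form
$$Q(b)=Q_1(b)+\sum_\iota\pi_\iota\sum_{k\ge1}\frac{W(\mathcal I_2^B;\psi^{(2)}_{\iota k\tilde\beta}(R(b)))}{k(k+1)}.$$
Choose $\hat\beta$ with $Q(\hat\beta)\le\inf Q+1$. For $0<\tau<1$, put $\mathcal C_\tau=\{b:Q(b)\le1/\tau\}$.

Both selections are made measurably and regression-equivariantly.

**Theorem 2.** *Let $F$ be any distribution on $\mathbb R$.*

(i) *For every $n$ and every design, $\mathbb P(\beta_0\in\mathcal C_\tau\mid Z_1,\ldots,Z_n)\ge1-\tau$.*

(ii) *Under* (A0), *both $\|\hat\beta-\beta_0\|$ and $\sup_{b\in\mathcal C_\tau}\|b-\beta_0\|$ are $O_p(n^{-1/2})$.*

(iii) *Under* (A0), *both are $O_p\{\delta_n(a)\}$ for every singular point $a$ of $F$.*

No moments of the errors or covariates are needed. In (iii), $F$ may have atoms, a singular component, or infinitely many other singularities, even accumulating at $a$.

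**Corollary 1.** *Under* (A0), (A1) *and $\mathbb E\|Z_1\|^2<\infty$, the estimator $\hat\beta$ and the set $\mathcal C_\tau$ converge at the best rate available when $f$ is known. In particular, this holds for every density in Lemma* 1.

## 4. Full Efficiency

### 4.1. The benchmark

We now suppose that finitely many points carry almost all the information, and that their profiles are approached at a logarithmic rate.

(A2) $F$ has a density $f=s^2$ and singular points $a_1<\cdots<a_p$. Their functions $\kappa_j$ all have the order of one function $\kappa$, of index $\zeta<2$. For some $\eta>0$, with $\epsilon(r)=\{\log(1/r)\}^{-\eta}$, the following hold as $r\downarrow0$. For each $j$ and each $\omega>0$, uniformly in $0<|x|\le1$,

$$rf(a_j+rx)=\ell_j(r)+m_j(r)\big\{g_j(x)+O\big(\epsilon(r)|x|^{\min(\alpha_j,0)-\omega}\big)\big\}. \tag{4.1}$$

Uniformly in $R\ge0$,

$$\int_{\min_j|u-a_j|\ge R}\{s(u\pm r)-s(u)\}^2du=O\big[\kappa(r)\{(1+R/r)^{-\eta}+\epsilon(r)\}\big]. \tag{4.2}$$

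Condition (A2) permits logarithmic factors at the $a_j$ and weaker singularities elsewhere. It covers gamma, Weibull and beta densities with a shape parameter below 2, and the density of a product of two independent standard normal variables.

The distances between the $a_j$ cannot be estimated at a faster rate than the slopes, so the benchmark must treat each position as a parameter. Take a partition of unity $\chi_1,\ldots,\chi_p$ with $\sqrt{\chi_j}$ Lipschitz and $\chi_j=1$ near $a_j$. Put $f_j=\chi_jf$. For $\theta=(b,v_1,\ldots,v_p)$, let $P_\theta$ be model (1.1) with slope $b$ and error density

$$\sum_{j=1}^pf_j(u-v_j+a_j).$$

The true value is $\theta_0=(\beta_0,a_1,\ldots,a_p)$.

Consider an oracle that knows every $f_j$ and is told which component produced each observation. Let $\Pi_n$ be its *Pitman distribution*, the posterior of $\theta$ under Lebesgue measure. This is defined except on an event of exponentially small probability. For nondecreasing losses $L_n:[0,\infty)\to[0,1]$, the oracle's best equivariant risk is

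$$\mathcal R_n=\mathbb E\inf_{b'}\int L_n(\|b'-b\|)\,\Pi_n(d\theta).$$

If $p=1$, the oracle simply knows $f$ up to the intercept.

### 4.2. Algorithm (C): estimating the Pitman distribution

Put $\lambda=\log\log n$ and $K_i=\exp\{\lambda^{1/(4-i)}\}$ for $i=0,1,2$. Set aside the first three groups of $\lfloor n/\lambda\rfloor$ observations, and call the rest the main sample. Delete observations with $\|Z_i\|>\lambda$ everywhere except in the first group. If a step cannot be carried out, the output is arbitrary.

*Step 1.* Obtain $\check\beta$ from the first group by Algorithm (B). All residuals below are $R_i=R_i(\check\beta)$.

*Step 2.* Using the second group, find the smallest scale $r^\circ$ at which $|S(x,r^\circ)|\ge\log n$ for some $x\in r^\circ\mathbb Z$. Among the $x\in r^\circ\mathbb Z$ with $|S(x,r^\circ)|\ge\lambda^{-1}\log n$, take a maximal $\lambda^{-1}$-separated set $x_1<\cdots<x_{\hat p}$.

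*Step 3.* For each $j$, and with the same group, find the smallest scale $r\in[e^{-\lambda^2}r^\circ,r^\circ]$ at which $|S(x,r)|\ge\lambda^2$ for some $x\in r\mathbb Z$ within $e^{\lambda^2}r^\circ$ of $x_j$. Call this point $\hat a_j$. Let $\hat\rho$ be the scale found for $j=1$.

*Step 4.* Put $R=K_2\hat\rho$ and $I_l^\pm=\pm[2^{l-4},2^{l-3}]$ for $l=0,1,2$. For each $j$, let $y_l^\pm$ be the proportion of third-group residuals in $\hat a_j+RI_l^\pm$, divided by the length of $I_l^\pm$. Put
$$E_l=y_l^++y_l^-,\qquad V_l=(y_l^+-y_l^-,\ E_{l+1}-E_l),\qquad \hat\alpha=\log_2(\|V_1\|/\|V_0\|).$$
Let $\hat g$ be the function (2.1) with exponent $\hat\alpha$ whose averages over the $I_l^\pm$ reproduce $E_0$ and $V_0$. Set $\hat f_j(u)=R^{-1}\hat g(u/R)_+$.

*Step 5.* Give each main-sample residual the working density
$$y\mapsto\hat f_j\{y-v_j-Z_i^{\rm T}(b-\check\beta)\}$$
on the window $|y-\hat a_j|\le K_1\hat\rho$, $j=1,\ldots,\hat p$. Treat a residual outside the windows as censored, with the remaining probability. Let $\hat\Pi_n$ be the posterior for the uniform prior on the ball of radius $K_0\hat\rho$ about $(\check\beta,\hat a_1,\ldots,\hat a_{\hat p})$.

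*Step 6.* Draw $N=\lceil\log\lambda\rceil$ slopes $b_1,\ldots,b_N$ from $\hat\Pi_n$. Let $\beta^*$ minimize $N^{-1}\sum_lL_n(\|b-b_l\|)$ to within $1/N$, chosen equivariantly under translation of the draws.

The ratio in Step 4 follows the idea of Pickands (1975).

**Theorem 3.** *Assume* (A0), (A2) *and $\mathbb E\|Z_1\|^2<\infty$. Then*

(i) $\mathbb P(\hat p=p)\to1$, *and* $\|\hat\Pi_n-\Pi_n\|_{TV}=O_p(\lambda^{-c})$ *for some $c>0$;*

(ii) $\mathbb EL_n(\|\beta^*-\beta_0\|)=\mathcal R_n+o(1)$;

(iii) *for any estimators $T_n$, and any $t_n$ with $t_n/\rho_n\to\infty$,*
$$\sup_{\|\theta-\theta_0\|\le t_n}\mathbb E_\theta L_n(\|T_n-b\|)\ge\mathcal R_n-o(1).$$

Thus $\mathcal R_n$ plays the part of the Cramér-Rao bound, and it is attained without knowledge of $f$.

### 4.3. The need for a second-order condition

Regular variation alone suffices for Theorem 2, but not for Theorem 3(i).

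**Theorem 4.** *Fix a design law satisfying* (A0). *There is a class of densities, each satisfying* (A1), *and* (A2) *with $p=1$ except that $\epsilon(r)$ in* (4.1) *is replaced by some $o(1)$ term, for which no procedure achieves $\|\hat\Pi_n-\Pi_n\|_{TV}\to0$ in probability at every member.*

## 5. Conclusion and Discussion

The rate offered by a regularly varying singularity can be attained, with distribution-free confidence sets, whatever the rest of the error distribution looks like. Under (A2), the exact local minimax risk can be attained as well. The only nuisance parameters that then matter are the positions of the dominant singularities.

The rates and constants are pointwise in $F$; only the coverage statement is uniform. At $\zeta=2$ we obtain the exact rate but not the constant. We make no claim about computational cost, and the slowly growing constants in Algorithm (C) are chosen for the proof rather than for practical use.

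## Appendix

Constants $c,C>0$ may depend on $F$ and the design law, and may change between occurrences. We repeatedly use Potter's bounds (Bingham, Goldie and Teugels (1987), Theorem 1.5.6). If $q$ is regularly varying at 0 with index $\nu$, and $\omega>0$, then for small $r'\le r$,

$$\tfrac12(r/r')^{\nu-\omega}\le q(r)/q(r')\le2(r/r')^{\nu+\omega}.$$

We also use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a class with envelope $\Psi$ and bounded uniform entropy integral,

$$\mathbb E\sup_\psi\Big|\sum_{i=1}^n\{\psi(X_i)-\mathbb E\psi\}\Big|^2\le Cn\,\mathbb E\Psi^2. \tag{A.1}$$

This covers VC classes, and classes that are $\Psi$-Lipschitz in a parameter ranging over the unit ball of $\mathbb R^d$.

### A.1. Proof of Theorem 1

Let $h^2(r)=\int\{s(u+r)-s(u)\}^2du$ for $r>0$. We first show that the region $|u-a|\le2r$ contributes $O\{\kappa(r)\}$. Under (P), its contribution is at most $4F[a-3r,a+3r]$, which suffices.

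Under (G), consider either half of the shell $r\le|u-a|\le2r$. By (A1), $s$ oscillates there by $O[\{\kappa(r)/r\}^{1/2}]$. By (2.2), the square root of the average of $f$ there is $\{\ell(r)/r\}^{1/2}$, up to an error of the same order. Thus the oscillation over the whole shell has this order too. Since $\kappa(r)/r$ has nonnegative index, summing over shells gives
$$|s(u)-s(a+r)|\le C2^{j/4}\{\kappa(r)/r\}^{1/2}\quad\text{when }|u-a|\asymp2^{-j}r,\ j\ge0.$$
Integration proves the claim.

The remaining region contributes at most $r^2$ times the integral of $s'^2$ over points farther than $r$ from $\mathcal A$. Hence
$$h^2(r)\le Cr^2\Big\{1+\sum_{a\in\mathcal A}\int_r^1\kappa_a(t)t^{-3}dt\Big\}.$$
Splitting each integral at its own $\rho_n$ gives $h^2(r)\le C/n$ for $r\le\delta_n$.

As $h$ is even and subadditive, $\mathbb Eh^2(\delta_nZ_1^{\rm T}u)\le Cn^{-1}\mathbb E(1+\|Z_1\|)^2$. The two sample distributions therefore have Hellinger affinity bounded away from zero, and the two-point argument applies. ∎

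### A.2. Proof of Lemma 1

A definable function is $C^2$ outside a finite set. Definable germs are eventually monotone, and are closed under derivatives and ratios (van den Dries (1998)). Each positive germ $q$ at $0+$ thus has an index $\lim uq'(u)/q(u)$, and is regularly varying if this index is finite.

Near $\pm\infty$, $s'$ is bounded and of constant sign, and $s\to0$. So $s'$ is square-integrable there.

At a finite exceptional point $a$, put $f_\pm(u)=f(a\pm u)$ and $s_\pm=\sqrt{f_\pm}$. We may suppose that $f_-\le f_+$ and $f_+>0$ near 0. The index $\alpha$ of $f_+$ exceeds $-1$ by the integrability assumption. Monotonicity of $s_\pm'$ gives
$$|s_\pm'(u)|\le Cu^{-1}\sup_{[u/2,2u]}s_+.$$
If $\alpha>1$, then $s$ is absolutely continuous across $a$ with square-integrable derivative. If $\alpha\le1$, and either $\alpha\ne0$ or $f_-/f_+\not\to1$, then $a$ has type (P) with $m(r)=rf_+(r)$, and the display gives the bound in (A1).

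In the remaining case, $q=\max(|f_+-f_-|,|uf_+'|,|uf_-'|)$ is $o(f_+)$, and $s_\pm'^2\le Cq^2/(u^2f_+)$. If $q$ vanishes or has index $\alpha'>1/2$, then $s$ is again regular across $a$.

Otherwise $0\le\alpha'\le1/2$. The ratios $(f_+-f_-)/q$ and $uf_\pm'/q$ have finite limits, not all zero. The odd part of $x\mapsto\{f(a+rx)-f_+(r)\}/q(r)$ therefore tends to $c_1\operatorname{sgn}(x)|x|^{\alpha'}$. Its even part tends to $c_0+c_2(|x|^{\alpha'}-1)/\alpha'$, and the sum is nonconstant. Potter's bounds justify integration. So $a$ has type (G), with $\ell(r)=rf_+(r)$ and $m(r)=rq(r)$, and the bound on $s_\pm'^2$ gives (A1). ∎

### A.3. Proof of Theorem 2

**Validity.** At $b=\beta_0$, condition on the covariates and on the unordered errors in $\mathcal I$. For the terms added in Step 2, condition also on the first half. The scores are then a uniformly permuted fixed list, so
$$\mathbb E\Big\|\sum(Z_i-\bar Z)y_i\Big\|^2=\frac{\sum\|Z_i-\bar Z\|^2\sum(y_i-\bar y)^2}{|\mathcal I|-1}.$$
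Each $W$ has conditional mean at most 1, and hence so does $Q(\beta_0)$. This proves (i), and shows that $Q_1(\tilde\beta)$ and $Q(\hat\beta)$ are $O_p(1)$.

It remains to show that $Q(\beta_0+e)$ is uniformly large, with high probability, once $\|e\|$ exceeds a large multiple of the asserted rate. Fix $B$ so that $Z_1$, given $\|Z_1\|\le B$, has nonsingular covariance. Condition on the sets $\mathcal I_1^B$ and $\mathcal I_2^B$. Their sizes are of order $n$, and we write $n$ for either, which affects only constants. From now on the covariates are bounded by $B$.

**The Wilcoxon term.** Here
$$\sum_i(Z_i-\bar Z)y_i=\sum_{i<l}(Z_i-Z_l)\operatorname{sgn}(R_i-R_l).$$
Write this U-statistic as an average of sums over disjoint pairs. By (A.1), its largest deviation from its mean, over all $e$, has expectation $O(n^{3/2})$.

Every $F$ satisfies $\mathbb P(|U_1-U_2|<t)\ge c\min(t,1)$. To see this, cut a bounded interval of positive mass into pieces shorter than $t$ and apply the Cauchy-Schwarz inequality. With $\xi=(Z_1-Z_2)^{\rm T}e/\|e\|$, symmetry of $U_1-U_2$ gives
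$$-\mathbb E[\xi\operatorname{sgn}(U_1-U_2-\|e\|\xi)]\ge c\,\mathbb E[|\xi|\min(\|e\||\xi|,1)]\ge c\min(\|e\|,1).$$
Since $|y_i|\le n$, it follows that, simultaneously for all $e$,

$$W\ge c\{\sqrt n\min(\|e\|,1)-X_n\}_+^2,\qquad X_n\ge0,\quad \mathbb EX_n\le C. \tag{A.2}$$

This proves (ii), and (iii) for $\zeta>2$. Now fix a singular point $a$ with $\zeta\le2$.

**The limiting contrast.** Put $G_-(y)=\int_{y-1}^yg$, $G_+(y)=\int_y^{y+1}g$ and $D=G_--G_+$. Let $\sigma=\sqrt{G_-}-\sqrt{G_+}$ under (P), and $\sigma=D/2$ under (G). Then $\sigma$ is continuous and tends to zero at $\pm\infty$.

It cannot vanish on a whole coset $y+\mathbb Z$. If it did, $g$ would have the same integral over all the corresponding unit intervals. But $g$ is constant or strictly monotone on each half-line, so it would be constant. By compactness of $\mathbb R/\mathbb Z$, there are $\gamma>0$ and an integer $A$ such that

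$$\text{every coset has a point with }|\sigma|\ge5\gamma,\qquad|\sigma(y)|\le2\gamma\ \text{ for }|y|>A. \tag{A.3}$$

**Uniform control of counts.** For a scale $r$, consider the first-half sums
$$\sum_iq(Z_i)1\{U_i-Z_i^{\rm T}e\in J\},$$
where $\|e\|\le r/B$, $J$ is a subinterval of $[a-6Ar,a+6Ar]$, and $q$ is 1 or a coordinate of $z-\mathbb EZ$. Let $\Xi(r)$ be their largest absolute deviation from their means, plus
$$\|\bar Z-\mathbb EZ\|\cdot\#\{i:|U_i-a|\le7Ar\}.$$
By (A.1) and independence of $U$ and $Z$, $\mathbb E\Xi(r)^2\le CnM(r)$. Summing Chebyshev's inequality over scales shows that, for small $r_0$ and any $\eta_0>0$, the event

$$\Xi(r)\le\eta_0\,nm(r)\quad\text{for all scales }r\in[L\rho_n,r_0] \tag{A.4}$$

has probability at least $1-C\eta_0^{-2}L^{-\zeta/2}$.

Let $x=a+ry$ with $|y|\le5A$, and let $\|e\|\le r/K$. On (A.4), expansion (2.2) gives
$$N_\pm=n[\ell(r)+m(r)\{G_\pm(y)+\text{error}\}].$$
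The error is uniformly as small as desired once $K$ is large and $r_0,\eta_0$ are small. Note that the term $\ell(r)$ is unaffected by the shifts $Z_i^{\rm T}e$. We may therefore arrange that

$$\big|S(x,r)/\sqrt{n\kappa(r)}-\sigma(y)\big|\le\gamma. \tag{A.5}$$

If also $|\sigma(y)|\ge3\gamma$, then $|D(y)|\ge c$, and we may arrange that

$$N_-+N_+\asymp nM(r),\qquad\operatorname{sgn}\{D(y)\}\,w(x,r)\asymp\frac{m(r)}{rM(r)}. \tag{A.6}$$

The function $t\mapsto\mathbb E\varphi_{x,r}(U-t)$ has almost everywhere the derivative
$$-r^{-1}\{F(x+t-r,x+t]-F(x+t,x+t+r]\}.$$
For $|t|\le Br/K$, this equals $-m(r)D(y)/r$ up to a relative error as small as desired. Nonsingularity of the covariance of $Z$ then gives

$$-\operatorname{sgn}\{D(y)\}\;e^{\rm T}\mathbb E[(Z-\mathbb EZ)\varphi_{x,r}(U-Z^{\rm T}e)]\ge c\,m(r)\|e\|^2/r. \tag{A.7}$$

**Tracking.** Fix such $K$ and $r_0$. Choose $x_0\in r_0\mathbb Z$ with $|\sigma\{(x_0-a)/r_0\}|\ge5\gamma$. This fixes one index $\iota$, independent of $n$.

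On (A.4), as long as $r_l\ge\max(K\|e\|,L\rho_n)$, the points $y_l=(x_l-a)/r_l$ visited by Algorithm (A) satisfy

$$|y_l|\le A,\qquad|\sigma(y_l)|\ge3\gamma,\qquad4\gamma\le\frac{|S(x_l,r_l)|}{\sqrt{n\kappa(r_l)}}\le C_1. \tag{A.8}$$

Indeed, if $|y_l|\le A$, the next candidates include all grid points with $|y|\le A$, and none with $|y|>5A$. So (A.3) and (A.5) give the induction step.

Suppose that $\max(\|e\|,L\rho_n)\le t\le t_0$, where $t_0$ is a small constant. Let $r_*$ be the smallest scale that is at least $Kt$, and choose $k$ with

$$C_1\sqrt{n\kappa(r_*)}<2^k\le2C_1\sqrt{n\kappa(r_*)}. \tag{A.9}$$

For large $L$ we have $k\ge1$. By (A.8), the scale $r_*$ is not accepted. By Potter's bounds, all scales between $C_2r_*$ and $r_0$ are accepted. Thus the last accepted scale $r$ lies in $[Kt,C_3t]$. The constant $C_3$ does not depend on $L$, and is unchanged if $\eta_0$ is reduced.

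**Errors larger than $L\rho_n$.** Take $t=\|e\|\in[L\rho_n,t_0]$ and $k$ as in (A.9). The function $\varphi_{x,r}$ is an average of indicators of intervals. For small enough $\eta_0$, (A.4) and (A.7) therefore give
$$\Big\|\sum(Z_i-\bar Z)\psi^{(1)}(R_i)\Big\|\ge cnm(r),\qquad\sum\psi^{(1)}(R_i)^2\le CnM(r).$$
Hence $Q_1(\beta_0+e)\ge c4^k/\{k(k+1)\}$, and $4^k\ge cL^{\zeta/2}$. The range $\|e\|>t_0$ is covered by (A.2). So, for every $T$,

$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P\Big\{\inf_{\|e\|\ge L\rho_n}Q_1(\beta_0+e)\le T\Big\}=0. \tag{A.10}$$

In particular, $\tilde\beta-\beta_0=O_p(\rho_n)$.

**Smaller errors.** Fix a large $L$ and put $t=L\rho_n$. Condition on a first half for which (A.4) holds and $\|\tilde\beta-\beta_0\|\le t$. The integer $k$ in (A.9) is now bounded in $n$. The score $\psi=\psi^{(2)}_{\iota k\tilde\beta}$ uses all scales from $r_0$ down to one in $[Kt,C_3t]$. Therefore
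$$\mathcal J:=\sum_l\kappa(r_l)/r_l^2\asymp1/\{n\delta_n(a)^2\}.$$
By (A.6) and (A.7),
$$\|\mathbb E[(Z-\mathbb EZ)\psi(U-Z^{\rm T}e)]\|\ge c\mathcal J\|e\|\quad\text{for }\|e\|\le t.$$

The functions $\psi(u-z^{\rm T}e)$, $\|e\|\le t$, are bounded by
$$\Psi(u)=\sum_l|w(x_l,r_l)|\,1\{|u-a|\le(A+2)r_l\},$$
and are $C\Psi$-Lipschitz in $e/t$. Since $M(r_l)$ decreases geometrically,
$$\mathbb E\Psi^2\le C\sum_{l\le l'}2^{-c(l'-l)}\frac{\sqrt{\kappa(r_l)\kappa(r_{l'})}}{r_lr_{l'}}\le C\mathcal J .$$

Apply (A.1) to the second half. Uniformly in $\|e\|\le t$, the sum $\sum(Z_i-\mathbb EZ)\psi(R_i)$ is within $O_p(\sqrt{n\mathcal J})$ of its mean. Replacing $\mathbb EZ$ by $\bar Z$ causes an error of the same order, and $\sum\psi(R_i)^2\le\sum\Psi(U_i)^2=O_p(n\mathcal J)$. Thus
$$Q(\beta_0+e)\ge\{c\|e\|/\delta_n(a)-O_p(1)\}_+^2\big/O_p(1)\quad\text{uniformly for }\|e\|\le t.$$
Together with (A.10), this proves (iii). ∎

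### A.4. Proof of Theorem 3

Write $\rho=\rho_n$. Bounds on the preliminary estimates below hold with probability tending to one. Note that $\lambda=K_0^{o(1)}$, $K_0=K_1^{o(1)}$ and $K_1=K_2^{o(1)}$. For $r\le n^{-1/2}$, $\epsilon(r)$ is smaller than every power of $1/K_2$.

**Positions.** Theorem 2 gives $\|\check\beta-\beta_0\|\le\lambda^C\rho$. The retained residuals thus differ from the errors by at most $\lambda^C\rho$. Let $n_0\asymp n/\lambda$ be the size of the second group, and let $\bar S$ be $S$ with the counts replaced by their conditional means.

The triangle inequality in $L^2$ and (4.2) give

$$\bar S(x,r)^2\le Cn_0\kappa(r)\{(1+R_x/r)^{-\eta}+\epsilon(r)\},\qquad R_x=(\min_j|x-a_j|-r-\lambda^C\rho)_+ . \tag{A.11}$$

If $r\to0$ and $r/(\lambda^C\rho)\to\infty$, the calculation leading to (A.5) gives $\bar S^2\ge cn_0\kappa(r)$ at some grid point within $Cr$ of each $a_j$.

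A binomial count satisfies $\mathbb P(|\sqrt N-\sqrt{\mathbb EN}|>t)\le2e^{-ct^2}$. Bracketing intervals between quantiles of spacing $1/n_0$ yields $\sup|S-\bar S|\le C\sqrt{\log n}$. It follows that $n_0\kappa(r^\circ)\asymp\log^2n$. By (A.11), every point selected in Step 2 lies within $\lambda^Cr^\circ$ of some $a_j$. Each $a_j$ is represented, so $\hat p=p$.

The intervals examined in Step 3 belong to a deterministic family of size $\exp(C\lambda^2)$, on which $|S-\bar S|\le C\lambda$. The threshold $\lambda^2$ is crossed at the scale $\lambda^{C'}\rho$ when $C'$ is large. Applying (A.11) at the first crossing gives

$$\rho\le\hat\rho\le\lambda^C\rho,\qquad|\hat a_j-a_j|\le\lambda^C\rho. \tag{A.12}$$

**Shapes.** Fix $j$ and suppress it. The exact averages of a profile satisfy $V_1=2^\alpha V_0$, where
$$V_0=2e_\alpha\big(c_1,\ c_2(2^\alpha-1)/\alpha\big)\ne0$$
and $e_\alpha$ is the average of $x^\alpha$ over $I_0^+$. So Step 4 recovers $(\alpha,c_0,c_1,c_2)$ as a function of the averages that is smooth near their true values. It also commutes with positive affine transformations of the averages.

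We have $n\kappa(R)=K_2^{\zeta+o(1)}$. The quantities $\{y_l^\pm-\ell(R)\}/m(R)$ differ from the averages of $g$ for three reasons:

- sampling, which contributes $K_2^{-\zeta/2+o(1)}$;
- the errors in $\hat a$ and $\check\beta$, which contribute $K_2^{-1+o(1)}$;
- the remainder in (4.1), which is negligible.

As $\zeta<2$, the first dominates. Differentiating (2.1) in its parameters and using (4.1), we obtain for each $\omega>0$
$$R\,|\hat f(Rx)-f(a+Rx)|\le m(R)K_2^{-\zeta/2+o(1)}|x|^{\min(\alpha,0)-\omega},\qquad0<|x|\le1.$$

We integrate over $|x|\le2K_1/K_2=K_2^{-1+o(1)}$. Under (P), the bound $(\sqrt{\hat f}-\sqrt f)^2\le|\hat f-f|$ makes the left side of (A.13) below at most $K_2^{-\min(\zeta,2-\zeta)/2+\omega+o(1)}$. Under (G), (4.1) and Potter's bounds give $Rf(a+Rx)\ge c\ell(R)|x|^\omega$. The bound $(\hat f-f)^2/f$ then makes it at most $K_2^{-1+3\omega+o(1)}$. In both cases, for small $\omega$,

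$$n\int_{|u|\le2K_1\hat\rho}\Big\{\sqrt{\hat f_j(u)}-\sqrt{f(a_j+u)}\Big\}^2du\le K_2^{-c}. \tag{A.13}$$

**Concentration of the oracle posterior.** The labelled model is a translation model. Hence, if $G\ge0$ is unchanged when the data and $\theta$ are translated together,

$$\mathbb E_\theta G(\text{data},\theta)=\mathbb E_\theta\int G(\text{data},\theta')\,\Pi_n(d\theta'). \tag{A.14}$$

This is Pitman's identity. It also holds for $\Pi_n'$, the oracle posterior from the main sample alone.

Let $h_j^2(r)=\int\{\sqrt{f_j(u+r)}-\sqrt{f_j(u)}\}^2du$. For small $r$ we have $h_j^2(r)\asymp\kappa(|r|)$. The upper bound follows from (4.2), and the lower bound from an interval at which $\sigma\ne0$.

Use only the observations in the second half with $\|Z_i\|\le B$. On a small fixed ball $\Theta$ about $\theta_0$, the squared Hellinger distance $H^2$ for one such observation has order $\kappa(\|\theta-\theta'\|)$. So each Hellinger ball is covered by a bounded number of balls of half its radius. For any family with this property, some estimator $T$ satisfies $\sup_\theta\mathbb E_\theta H^2(T,\theta)\le C/n$ (Le Cam (1973), Birgé (1983)).

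To make $T$ equivariant, take an equivariant $\bar\theta$ with $\mathbb P(\|\bar\theta-\theta\|>Cn^{-1/4})\le Cn^{-1/4}$. By (A.2), the Wilcoxon slope within one component will do. Each $v_j$ is then found by matching the mean arctangent of that component's shifted residuals to its expectation.

Translate the data by $\xi-\bar\theta$, with $\xi$ uniform on $\Theta$, apply $T$, and translate back. Given the errors, labels and covariates, the translated parameter has a law within $C\|\bar\theta-\theta\|$ of the uniform law in total variation. The resulting equivariant estimator therefore errs by more than $L\rho/2$ with probability at most $C(L^{-\zeta/2}+n^{-1/4})$. By (A.14), for $1\le L\le K_0$,

$$\mathbb E\,\Pi\{\|\theta-\theta_0\|>L\rho\}\le C(L^{-\zeta/2}+n^{-1/4}),\qquad\Pi\in\{\Pi_n,\Pi_n'\}. \tag{A.15}$$

**The observations left out.** Fix $\zeta'\in(\zeta,2)$. If $\|\theta-\theta_0\|\le L\rho$, observation $i$ contributes at most $C(1+\|Z_i\|)^{\zeta'}\kappa(L\rho)$ to the squared Hellinger distance. The sum of these bounds outside the main sample has expectation at most $CL^2(\lambda^{-1}+\lambda^{\zeta'-2})$.

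Given the covariates, the likelihood ratio $\Lambda(\theta)$ of those observations is independent of $\Pi_n'$. Taking $L$ to be a small power of $\lambda$ gives
$$\int_{\|\theta-\theta_0\|\le L\rho}|\Lambda-1|\,d\Pi_n'=O_p(\lambda^{-c}).$$
Since $d\Pi_n\propto\Lambda\,d\Pi_n'$, (A.15) yields $\|\Pi_n-\Pi_n'\|_{TV}=O_p(\lambda^{-c})$.

Let $\Pi_n''$ be $\Pi_n'$ conditioned on the ball in Step 5. By (A.12) and (A.15), $\|\Pi_n'-\Pi_n''\|_{TV}=O_p(\lambda^{-c})$ as well.

**The working posterior.** Condition on the three groups and on all covariates. Let $P_\theta'$ be the law of the labelled main sample. Define $\hat P_\theta$ on the same space as follows. The censored residuals follow the working model, with label $j$ in window $j$. Given censoring, the residual and label follow their conditional law under $\theta_0$. This last law is free of $\theta$, so the posterior for $\hat P_\theta$ is $\hat\Pi_n$.

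For $\theta$ in the ball of Step 5, every component is shifted by at most $K_0^2\rho$. We bound the sum over observations of the squared Hellinger distances between $P_\theta'$ and $\hat P_\theta$.

- Inside the windows it is $O(K_2^{-c})$, by (A.13).
- Outside them, (4.2) bounds the corresponding sum for $P'_\theta$ and $P'_{\theta_0}$ by $K_1^{-\eta+o(1)}+CnK_0^4\rho^2\le K_1^{-c}$.
- Adjusting the total mass outside the windows costs at most a constant times these two amounts, because the windows have total mass below $1/2$ in both models.

Hence $\|P_\theta'-\hat P_\theta\|_{TV}\le K_1^{-c}$ throughout the ball.

For two joint laws with the same prior, the expected total variation distance between the posteriors is at most twice that between the joint laws. So the average of $\mathbb E_\theta\|\hat\Pi_n-\Pi_n''\|_{TV}$ over the ball is at most $2K_1^{-c}$.

The sub-ball $\|\theta-\theta_0\|\le\rho/\lambda^2$ has prior mass at least $K_0^{-C}$. On it, $\|P_\theta'-P_{\theta_0}'\|_{TV}\le\lambda^{-c}$. Therefore
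$$\mathbb E_{\theta_0}\|\hat\Pi_n-\Pi_n''\|_{TV}\le2K_0^CK_1^{-c}+\lambda^{-c},$$
which completes the proof of (i).

**Risks.** Since $N\lambda^{-c}\to0$, the draws in Step 6 can be coupled with draws from $\Pi_n$ so that all agree with probability tending to one. With draws from $\Pi_n$ the rule is equivariant, and by (A.14) its risk equals its expected posterior loss. The functions $L_n(\|b-\cdot\|)$ are mixtures of constants and indicators of complements of balls. By (A.1), the expected posterior loss is thus $\mathcal R_n+O(N^{-1/2})$. This proves (ii).

For (iii), give $\theta$ the uniform prior on the ball of radius $t_n$ and reveal the labels. The posterior is $\Pi_n$ conditioned on that ball. By equivariance and (A.15), the conditioning changes it by $o(1)$ in average total variation. The Bayes risk is therefore $\mathcal R_n+o(1)$. ∎

### A.5. Proof of Theorem 4

Let $\phi$ be the standard normal density and $q(u)=\frac14\operatorname{sgn}(u)|u|^{1/4}(1-|u|)_+$. Consider
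$$f_{\mathcal L}(u)=\phi(u)\{1+\mathcal L(|u|)q(u)\},$$
where $\mathcal L$ is locally Lipschitz, $1\le\mathcal L\le2$, $|u\mathcal L'(u)|\le1$, and $u\mathcal L'(u)\to0$ as $u\downarrow0$. These densities have the stated properties, with a point of type (G) at 0 and $\zeta=3/2$. Put $\delta=n^{-2/3}$, and write $\Pi^{\mathcal L}$ for the Pitman distribution computed from $f_{\mathcal L}$.

Suppose that $\mathcal L$ equals 1 or 2 near the origin, and fix $j\ge1$. Let $\mathcal L_n$ equal $\mathcal L$ above $e^j\delta$, equal $3-\mathcal L(0+)$ below $\delta$, and be linear in $\log u$ in between. We claim that

$$\liminf_{n\to\infty}\mathbb E_{\mathcal L_n}\|\Pi^{\mathcal L}-\Pi^{\mathcal L_n}\|_{TV}\ge c_*>0, \tag{A.16}$$

with $c_*$ independent of $\mathcal L$ and $j$.

If not, the expectation tends to zero along some sequence of triples $(\mathcal L,j,n)$ with $e^j\delta\to0$. Let $G(\theta)$ be the ratio of the densities of $\Pi^{\mathcal L}$ and $\Pi^{\mathcal L_n}$. By (A.14), $G(\theta)\to1$ in probability when $\theta$ is the true value.

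Let $\theta_1$ be $\theta_0$ with the singular point moved by $\delta/2$. The chi-squared divergence for one observation is $O(\delta^{3/2})=O(1/n)$, uniformly over the class. By contiguity, $G(\theta_1)/G(\theta_0)\to1$ in probability under $\theta_0$.

However, the logarithm of this ratio is
$$\sum_i\{\varrho(U_i-\delta/2)-\varrho(U_i)\},\qquad\varrho=\log(f_{\mathcal L}/f_{\mathcal L_n}).$$
The summands are i.i.d. and uniformly $o(1)$. They vanish with probability tending to one, and exceed $c\delta^{1/4}$ in modulus when $0<U_i<\delta/2$. The sum therefore has variance bounded away from zero, and is asymptotically normal after standardization. It cannot tend to zero in probability, which proves (A.16).

Now suppose that $\hat\Pi_n$ is consistent throughout the class. Start from $\mathcal L^{(1)}\equiv1$. At stage $j$, apply the construction above to $\mathcal L^{(j)}$. The chi-squared divergence of $f_{\mathcal L_n}$ from $f_{\mathcal L^{(j)}}$ is $O(e^{3j/2}/n)$. By contiguity, $\|\hat\Pi_n-\Pi^{\mathcal L^{(j)}}\|_{TV}\to0$ under $\mathcal L_n$ too. So, by (A.16), for a large $n=n_j$,
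$$\mathbb E_{\mathcal L_n}\|\hat\Pi_n-\Pi^{\mathcal L_n}\|_{TV}\ge c_*/2.$$
Put $\mathcal L^{(j+1)}=\mathcal L_{n_j}$.

For fixed $n_j$, this expectation is continuous under pointwise convergence of $\mathcal L$, because $\phi/2\le f_{\mathcal L}\le3\phi/2$. We can therefore confine all later changes to so small a neighbourhood of 0 that it stays above $c_*/4$. The limit of the $\mathcal L^{(j)}$ has $|u\mathcal L'(u)|=1/j$ on its $j$th transition, so it belongs to the class. Consistency fails there along $(n_j)$. ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181-237.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* **72**, 1445-1480.

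Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Hájek, J. (1962). Asymptotically most powerful rank-order tests. *Ann. Math. Statist.* **33**, 1124-1147.

Hirano, K. and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* **71**, 1307-1338.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42**, 1970-2002.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. 37th Conference on Learning Theory*.

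Lai, P. Y. and Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. *Statist. Sinica* **18**, 1619-1640.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

Mallat, S. and Hwang, W. L. (1992). Singularity detection and processing with wavelets. *IEEE Trans. Inform. Theory* **38**, 617-643.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3**, 119-131.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30**, 391-421.

Smith, R. L. (1994). Nonregular regression. *Biometrika* **81**, 173-183.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

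van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9**, 1051-1094.
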